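# Level, Slope, and Curvature under Every Weighting of Maturities: A Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The principal components of a yield curve depend on how the maturities are weighted. The covariance structures are characterized for which, under every weighting, the first $K$ components are identified and the $k$-th one changes sign exactly $k-1$ times. Apart from positivity and nondegeneracy, the necessary and sufficient condition is that the partial correlations along the maturity axis alternate in sign. It involves only $K+1$ maturities at a time and is strictly weaker than the total positivity conditions in the literature. Under this condition, the zeros of each component form the unique optimal set of benchmark maturities. For the Nelson-Siegel model, the criterion reduces to two inequalities.

**Keywords:** Functional principal components, Oscillation theorem, Partial correlation, Total positivity, Yield curve

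**JEL Classification:** C38, C58, E43

## 1 Introduction

Since Litterman and Scheinkman (1991), the first three principal components of bond yields have been interpreted as level, slope, and curvature, because they change sign zero times, once, and twice. Otto and Salish (2019) identify the loadings of a dynamic functional factor model by orthonormality in $L^2([a,b])$, and they find the same three shapes in U.S. Treasury yields.

This agreement is not automatic. Their panel has 17 maturities between 3 and 120 months. Classical principal components give 59% of the weight to maturities of up to three years, whereas functional principal components (FPCs) give them 28%. A logarithmic maturity scale or a standardization of the yields changes the weights again, and economic theory does not single out one choice. It is therefore natural to ask when level, slope, and curvature appear *whatever the weighting*.

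The known sufficient conditions come from the oscillation theory of Kellogg (1918) and Gantmacher and Krein (2002). Lord and Pelsser (2007) obtained the three shapes from total positivity of order three, which restricts all minors of the covariance matrix up to that order (see also Salinelli and Sgarra 2006). Alseidi et al. (2019) bounded the sign changes of the $k$-th eigenvector of a nonsingular matrix whose minors of order $k$ all have the same strict sign. Forzani and Tolmasky (2015) studied a fixed matrix through the total positivity of its powers, which depends on the weighting.

A second line of work starts with Kotelyanskii (1955). He showed that a matrix has simple positive eigenvalues if its principal and almost principal minors of *all* orders are positive (see Kushel 2012 for further spectral properties). This hypothesis restricts all $N$ maturities jointly, and it cannot hold if the covariance matrix has rank less than $N$.

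We give an exact answer, both for curves and for finite panels. For three components it reads as follows. Level, slope, and curvature appear under every weighting if and only if no three yields are linearly dependent and any two yields are

- positively correlated,
- nonpositively correlated given any one yield between them, and
- nonnegatively correlated given any two yields between them.

The analogous statement holds for any number of components. The classical proofs apply the Perron-Frobenius theorem to compound matrices. Under our condition these may have negative entries, so we use a convexity property and a deformation argument instead.

Section 2 introduces the weighted FPCs and the condition. The characterization is given in Section 3, and Section 4 treats benchmark maturities. Section 5 contains applications and the comparison with total positivity, and Section 6 concludes. Proofs are collected in the appendix.

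## 2 Weighted functional principal components

Let $Y(r)$, $r\in M$, be a yield curve with finite second moments. The set $M$ is either an interval $[a,b]$ or a finite set with smallest element $a$ and largest element $b>a$. We regard $X(r)=Y(r)-E[Y(r)]$ as a vector in the Hilbert space with inner product $\langle U,V\rangle=E[UV]$. The kernel $c(r,s)=\langle X(r),X(s)\rangle$ is assumed to be continuous, and $\rho(r,s)$ denotes the correlation. If $M$ is finite, $X$ is extended to $[a,b]$ by linear interpolation. Throughout, $K$ is a positive integer with $K\le|M|$.

A *weighting* is a nonzero finite Borel measure $\nu$ on $M$. The weighted eigenequation is

$$\int c(r,s)\psi(s)\,\mathrm d\nu(s)=\lambda\psi(r),\qquad r\in[a,b].\tag{1}$$

Its positive eigenvalues are denoted by $\lambda_1\ge\lambda_2\ge\dots$, followed by zeros if there are only finitely many. For $\lambda_k>0$, equation (1) defines the $k$-th FPC $\psi_k$ as a continuous function on all of $[a,b]$.

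Lebesgue measure gives the FPCs of Otto and Salish (2019), and counting measure gives the classical principal components. A new maturity scale $g(r)$ corresponds to $\mathrm d\nu=g'(r)\,\mathrm dr$. Multiplying the yields by a positive function $v(r)$ has the same effect on the signs of the FPCs as replacing $\mathrm d\nu$ by $v^2\,\mathrm d\nu$.

The number of sign changes of a function or vector is the largest $p$ such that it takes strictly alternating signs at $p+1$ ordered points. As in Lord and Pelsser (2007), we describe the shapes by sign changes.

**Definition 1.** *The yield curve has the* shape property of order $K$ *if the following holds for every $k\le K$ and every weighting whose support has at least $k$ points: $\lambda_k>\lambda_{k+1}$, and $\psi_k$ has exactly $k-1$ zeros in $[a,b]$, each of which is an interior point where it changes sign.*

For a finite set $z\subset[a,b]$, let $P_z$ be the projection onto the orthogonal complement of $\{X(u):u\in z\}$. The partial covariance given these yields is $c_z(r,s)=\langle P_zX(r),P_zX(s)\rangle$.

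**Condition 1** (of order $K$).

*(a) $c(r,s)>0$ for all $r,s\in M$.*

*(b) For any $K$ distinct maturities $r\in M$, the vectors $X(r)$ are linearly independent.*

*(c) For $k=2,\dots,K$ and all $r_0<r_1<\dots<r_k$ in $M$,*

$$(-1)^{k-1}c_{\{r_1,\dots,r_{k-1}\}}(r_0,r_k)\ge0.$$

For $k=2$, part (c) reads $\rho(r,s)\le\rho(r,u)\rho(u,s)$ for $r<u<s$. Correlations must thus decay at least as fast as they would along a Gaussian Markov process.

A version that needs no nondegeneracy is also useful. A minor is *almost principal* if its row and column sets, both taken in increasing order, have all but one of their elements in common. An ordered family of vectors *satisfies $A_k$* if all almost principal minors of order $k$ of its Gram matrices are nonnegative. It satisfies $A_k$ *strictly* if they are positive. A matrix is *totally nonnegative* if all its minors are nonnegative, and *totally positive* if they are positive.

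**Lemma 1.** *Under Condition 1, the family $(X(r))_{r\in M}$ satisfies $A_1,\dots,A_K$.*

**Lemma 2.** *If $V_1,\dots,V_n$ satisfy $A_k$ and $B$ is a totally nonnegative $m\times n$ matrix, then the vectors $\sum_jB_{ij}V_j$, $i=1,\dots,m$, satisfy $A_k$.*

**Remark 1.** B-spline collocation matrices are totally nonnegative (de Boor 2001). Hence $A_k$ passes from the B-spline coefficients of a curve to the curve itself. In particular, it passes from a finite set $M$ to the linear interpolation on $[a,b]$.

## 3 The characterization

The first result concerns a single component and uses minors of a single order.

**Theorem 1.** *Let $(X(r))_{r\in M}$ satisfy $A_k$ for some $k$. Then, for every weighting with $\lambda_k>0$, some eigenfunction for $\lambda_k$ has at most $k-1$ sign changes.*

For symmetric positive semi-definite matrices, this shows that the almost principal minors suffice for the bound on the $k$-th eigenvector that Alseidi et al. (2019) derive from all minors of order $k$.

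The next result gives a bound in the opposite direction. Let $\Lambda(z)$ be the largest eigenvalue of (1) when $c$ is replaced by $c_z$.

**Lemma 3.** *Let Condition 1 hold, and let $\nu$ be any weighting. Let $\psi$ be an eigenfunction with eigenvalue $\lambda>0$ and at most $K-1$ sign changes. Then its zero set $z$ consists of finitely many interior points, $\psi$ changes sign at each of them, and*

$$\lambda=\Lambda(z)>\lambda_{|z|+2}.$$

Together with a converse, these statements yield our main result.

**Theorem 2.** *The yield curve has the shape property of order $K$ if and only if Condition 1 holds.*

*Moreover, suppose that (a) and (b) hold but (c) fails. Then there are $k\le K$ and a weighting with full support for which $\lambda_k$ is simple and $\psi_k$ has at least $k$ sign changes. If $M=[a,b]$, this weighting can be chosen to have a smooth positive density.*

A violation of (c) therefore means that a smooth change of the maturity scale destroys one of the shapes. If Condition 1 holds, the first $K$ eigenvalues are automatically distinct, which Otto and Salish (2019) impose for identification.

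**Remark 2.** Theorem 2 applies equally to a sample covariance kernel. Suppose that $M$ is finite and Condition 1 holds with strict inequalities. Then any consistent positive semi-definite covariance estimator satisfies it with probability tending to one. On this event, the empirical components have the stated shapes for all weightings simultaneously, although the eigenvalue gaps are not bounded away from zero over the weightings.

## 4 Benchmark maturities

Projecting the curve on its first $k-1$ FPCs leaves an error whose largest variance in any direction is $\lambda_k$. Regressing it on the yields at a set of maturities $z$ leaves an error whose largest variance is $\Lambda(z)$. In this sense, suitably chosen yields are exactly as good as the latent factors.

**Theorem 3.** *Let Condition 1 hold, let $k\le K$, and let the support of $\nu$ have at least $k$ points. Then $\Lambda(z)\ge\lambda_k$ for every set $z\subset[a,b]$ with $k-1$ points. Equality holds if and only if $z$ is the zero set of $\psi_k$.*

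For totally positive kernels, the optimality of the zeros of an eigenfunction is due to Melkman and Micchelli (1978). Theorem 3 extends it to every kernel with the shape property.

## 5 Application to term structure models

### 5.1 Three-factor models

Three continuous loadings $\Phi(r)=(\phi_1(r),\phi_2(r),\phi_3(r))'$ form a *Chebyshev system* if no nontrivial linear combination of them has three zeros.

**Corollary 1.** *Let $X(r)=\Phi'(r)F$ on $M=[a,b]$, where the loadings form a Chebyshev system and $F$ has a nonsingular covariance matrix. The shape property of order three holds if and only if*

$$0<\rho(a,b)\le\rho(a,u)\rho(u,b)\qquad\text{for all }u\in(a,b).\tag{2}$$

*For $a>0$, this applies to the Nelson-Siegel loadings used by Diebold and Li (2006), with any positive decay parameter.*

Thus the shortest and the longest yield must be positively correlated, and controlling for any intermediate yield must remove or reverse this correlation.

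**Example 1.** Rescale the maturities to $[-1,1]$. Let the loadings be the first three normalized Legendre polynomials, and let the factors be uncorrelated with variances $\theta_1>\theta_2>\theta_3>0$. Under Lebesgue measure, the FPCs are then exactly level, slope, and curvature. Up to a constant factor,

$$c(r,s)=\alpha+\beta rs+\gamma\left(r^2-\tfrac13\right)\left(s^2-\tfrac13\right),\qquad(\alpha,\beta,\gamma)=\left(\theta_1,\,3\theta_2,\,\tfrac{45}{4}\theta_3\right),$$

and

$$c(-1,u)c(u,1)-c(-1,1)c(u,u)=(1-u^2)\left[\alpha\beta-\alpha\gamma(1-u^2)+\beta\gamma\left(\tfrac19-u^2\right)\right].$$

The bracket is affine in $u^2$, so (2) is equivalent to

$$\theta_1+5\theta_3>3\theta_2,\qquad\theta_1\ge10\theta_3,\qquad\frac4{\theta_3}+\frac5{\theta_1}\ge\frac{15}{\theta_2}.$$

For the variances $(100,3,1)$, the shapes depend on the maturity scale. For $(100,5,1)$, they appear under every weighting. Total positivity does not detect the latter case, since the minor with rows $(-1,-1/3)$ and columns $(1/3,1)$ equals $-1700/9$.

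### 5.2 Forward rates

**Corollary 2.** *Let the forward rates $f(u)$, $u\in[0,b]$, have a continuous covariance kernel and the shape property of order $K$. Then so do the yields $Y(r)=r^{-1}\int_0^rf(u)\,\mathrm du$ on $[a,b]$, for any $0<a<b$.*

Not every common specification has the property. Let $\rho(r,s)=p+(1-p)e^{-\beta|r-s|}$ with $0<p<1$ and $\beta>0$. For $r<u<s$,

$$\rho(r,s)-\rho(r,u)\rho(u,s)=p(1-p)\left(1-e^{-\beta(u-r)}\right)\left(1-e^{-\beta(s-u)}\right)>0.$$

Hence, on any panel with at least three maturities, some choice of volatilities produces a second component that is not a slope.

### 5.3 Comparison with total positivity

One might expect that the shape property of *all* orders forces total positivity, which would be a converse of Kellogg's theorem. It does not.

**Example 2.** The symmetric Toeplitz matrix with first row $(3,2,1,0.6)$ has positive principal and almost principal minors, while its minor with rows $(1,2)$ and columns $(3,4)$ is $-0.2$ (see Kushel 2012, Example 1). Let it be the Gram matrix of $V_1,\dots,V_4$. Let $V_5,V_6,\dots$ be orthonormal and orthogonal to these four vectors. The whole sequence then satisfies every $A_k$. Define

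$$X(r)=\sum_{i\ge1}e^{-(r-i)^2/\epsilon}\,V_i,\qquad r\in[1,4].$$

Condition 1(a) is clear. The Gaussian kernel is totally positive, which gives (b) and, by Lemma 2 and a limit, every $A_k$. Hence (c) holds by (A.1) below, and $X$ has the shape property of every order. Since $X(i)\to V_i$ as $\epsilon\to0$, its kernel has a negative minor of order two for small $\epsilon$.

Total positivity is necessary for a stronger property. If $\nu$ has exactly $k$ atoms $s_1<\dots<s_k$, then $\psi_1,\dots,\psi_k$ span the same space as the functions $c(\cdot,s_j)$. Requiring that no nontrivial *linear combination* of the first $k$ FPCs ever has $k$ zeros thus makes all minors of order $k$ nonzero. On an interval, they are then positive by continuity.

## 6 Conclusion

Level, slope, and curvature are independent of the weighting of maturities exactly when the yields are positively correlated and nondegenerate and their partial correlations alternate in sign. This can be checked on four maturities at a time, without computing an eigenfunction. Under the same condition, the FPCs are identified and their zeros are optimal benchmark maturities.

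We have not tested the condition on data. It also remains open whether the zeros of consecutive FPCs interlace under Condition 1, as they do for totally positive kernels.

## References

Alseidi, R., Margaliot, M., and Garloff, J. (2019). On the spectral properties of nonsingular matrices that are strictly sign-regular for some order with applications to totally positive discrete-time systems. *Journal of Mathematical Analysis and Applications*, 474:524–543.

de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. Springer.

Diebold, F. X. and Li, C. (2006). Forecasting the term structure of government bond yields. *Journal of Econometrics*, 130:337–364.

Forzani, L. and Tolmasky, C. F. (2015). On the level-slope-curvature effect in yield curves and eventual total positivity. *SIAM Journal on Financial Mathematics*, 6.

Gantmacher, F. R. and Krein, M. G. (2002). *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, revised edition. AMS Chelsea.

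Kellogg, O. D. (1918). Orthogonal function sets arising from integral equations. *American Journal of Mathematics*, 40:145–154.

Kotelyanskii, D. M. (1955). On some sufficient conditions for the spectrum of a matrix to be real and simple (in Russian). *Matematicheskii Sbornik*, 36.

Kushel, O. Y. (2012). Interlacing properties of the eigenvalues of some matrix classes. arXiv:1212.1387.

Litterman, R. and Scheinkman, J. (1991). Common factors affecting bond returns. *Journal of Fixed Income*, 1:54–61.

Lord, R. and Pelsser, A. (2007). Level-slope-curvature: fact or artefact? *Applied Mathematical Finance*, 14:105–130.

Melkman, A. A. and Micchelli, C. A. (1978). Spline spaces are optimal for $L^2$ $n$-width. *Illinois Journal of Mathematics*, 22:541–564.

Otto, S. and Salish, N. (2019). A dynamic functional factor model for yield curves: Identification, estimation, and prediction. Working paper.

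Pinkus, A. (2010). *Totally Positive Matrices*. Cambridge University Press.

Salinelli, E. and Sgarra, C. (2006). Correlation matrices of yields and total positivity. *Linear Algebra and its Applications*, 418:682–692.

von Neumann, J. and Wigner, E. (1929). Über das Verhalten von Eigenwerten bei adiabatischen Prozessen. *Physikalische Zeitschrift*, 30:467–470.

## Appendix: Proofs

We begin with some notation and standard facts.

The operator $T_\nu F=\int\langle X(s),F\rangle X(s)\,\mathrm d\nu(s)$ is compact and has the same positive eigenvalues as (1). Its eigenvectors $F$ correspond to the eigenfunctions $\psi(r)=\langle X(r),F\rangle$. Its rank is the dimension of the span of the $X(s)$ with $s$ in the support of $\nu$. Since $X$ is continuous on a compact set, weak convergence of weightings implies norm convergence of the operators.

For a finite set $z$, put

$$\sigma_z(r)=\operatorname{sign}\prod_{u\in z}(r-u),\qquad\kappa_z(r,s)=\sigma_z(r)\sigma_z(s)c_z(r,s),$$

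and let $\rho_z$ be the correlation function of the kernel $\kappa_z$. The *cells* of $z$ are the connected components of $[a,b]\setminus z$. We call $z$ *independent* if the vectors $X(u)$, $u\in z$, are linearly independent. For independent $z$ and $r,s\notin z$, the Schur complement formula gives

$$\det c\big[z\cup\{r\},\,z\cup\{s\}\big]=\det c[z,z]\cdot\kappa_z(r,s),\tag{A.1}$$

where rows and columns are in increasing order. If $\kappa_z(u,u)>0$, then

$$\kappa_{z\cup\{u\}}(r,s)=\operatorname{sign}\big((r-u)(s-u)\big)\left(\kappa_z(r,s)-\frac{\kappa_z(r,u)\kappa_z(u,s)}{\kappa_z(u,u)}\right).\tag{A.2}$$

We use two classical results (see Pinkus 2010). Every totally nonnegative matrix is a limit of totally positive matrices. Every square totally positive matrix is a product of positive diagonal matrices and matrices $I+te_ie_{i\pm1}'$ with $t>0$.

A family $U_0,\dots,U_k$ is called *inverse-positive* if the adjugate of its Gram matrix has nonnegative entries, and *strictly* so if they are positive. This property is invariant under permutations, positive rescalings, and a common sign change. The vectors $V_0,\dots,V_k$ satisfy $A_k$ (strictly) if and only if the family $((-1)^jV_j)$ is (strictly) inverse-positive. The following auxiliary result drives the proof of Theorem 1.

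**Lemma A.1.** *If $(U,U_1,\dots,U_k)$ and $(\widetilde U,U_1,\dots,U_k)$ are both (strictly) inverse-positive, then so is $(U+\widetilde U,U_1,\dots,U_k)$.*

*Proof.* Suppose first that the Gram matrix $H$ of $U_1,\dots,U_k$ is nonsingular. Write $U=N-\sum_j\beta_jU_j$, with $N$ orthogonal to all $U_j$. By block inversion, and by continuity if $N=0$, the adjugate of the full Gram matrix is

$$\det H\begin{pmatrix}1&\beta'\\ \beta&\beta\beta'+\|N\|^2H^{-1}\end{pmatrix}.$$

It is nonnegative if and only if $\beta_j\ge0$ for all $j$ and

$$\sqrt{\beta_i\beta_j}\ \ge\ \big|(H^{-1})_{ij}\big|^{1/2}\,\|N\|\qquad\text{whenever }(H^{-1})_{ij}<0.$$

It is positive if and only if all these inequalities are strict. Both $\beta$ and $N$ are linear in $U$. The geometric mean is superadditive and the norm is subadditive, so the inequalities are preserved under addition.

Suppose now that $\sum_jw_jU_j=0$ for some $w\ne0$, which excludes the strict case. The adjugate is then a positive multiple of $(0,w')'(0,w')$ if the family has rank $k$, and it is zero otherwise. If the rank is $k$ with $U+\widetilde U$, it is $k$ with $U$ or with $\widetilde U$, so $ww'$ is nonnegative. □

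### Proof of Lemma 1

Condition 1(a) gives $A_1$. Assume $A_{k-1}$, where $2\le k\le K$, and fix $r_0<\dots<r_k$. Call a pair $(i,j)$ *good* if $\kappa_z(r_i,r_j)\ge0$, where $z$ consists of the other $k-1$ points. By (A.1), we must show that all pairs are good. Condition 1(c) says that $(0,k)$ is good.

Let $i<j<l$, let $w$ consist of the other $k-2$ points, and write $\rho_{ij}=\rho_w(r_i,r_j)$. These correlations lie in $[0,1]$ by $A_{k-1}$. If $(i,l)$ is good, then (A.2) gives $\rho_{il}\le\rho_{ij}\rho_{jl}$. Hence $\rho_{il}\rho_{jl}\le\rho_{ij}$ and $\rho_{il}\rho_{ij}\le\rho_{jl}$. By (A.2), the pairs $(i,j)$ and $(j,l)$ are good. Starting from $(0,k)$, we obtain first all pairs $(0,j)$ and then all pairs. □

### Proof of Lemma 2

Appending zero vectors to a family preserves $A_k$, so we may pad $B$ with zeros to make it square. The property is also preserved under limits and positive rescalings. By the two results quoted above, it suffices to replace $V_i$ by $V_i+tV_j$, where $j=i\pm1$ and $t>0$.

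Consider $k+1$ indices that include $i$. If they do not include $j$, then $V_i$ and $V_j$ occupy the same position relative to the other $k$ vectors, and Lemma A.1 applies. If they include $j$, the Gram matrix $H$ of these indices becomes $EHE'$, where $E$ is totally nonnegative. Every minor of order $k$ of $H$ is principal or almost principal, and hence nonnegative. By the Cauchy-Binet formula, the same holds for $EHE'$. □

### Proof of Theorem 1

We first prove the following claim. *If $G$ is a positive semi-definite $n\times n$ matrix of rank at least $k$ that satisfies $A_k$, then its $k$-th largest eigenvalue has an eigenvector with at most $k-1$ sign changes.*

We may assume $n>k$. Let $\mathcal O$ be the set of positive definite matrices that satisfy $A_k$ strictly. It is open in the space of symmetric matrices.

*Step 1: $G$ lies in the closure of $\mathcal O$.* The totally positive matrices form an open set whose closure contains $I$. Each principal minor of order $k$ of $BGB'$ is a nonzero polynomial in $B$. We can therefore choose a totally positive $B$, arbitrarily close to $I$, for which none of these minors vanishes.

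Let $B_0$ consist of any $k+1$ rows of $B$. Choose a totally positive $E$ so close to $I_{k+1}$ that $B_1=E^{-1}B_0$ is still totally positive. By Lemma 2, the minors of order $k$ of $H=B_1GB_1'$ are nonnegative. They are not all zero, since $H$ has rank at least $k$. By the Cauchy-Binet formula, all minors of order $k$ of $B_0GB_0'=EHE'$ are positive. Thus $BGB'+\delta I\in\mathcal O$ for small $\delta>0$.

*Step 2: Reduction to generic matrices.* Let $\mathcal B$ be the set of symmetric matrices that have a repeated eigenvalue or an eigenvector with two zero entries. It is closed and semialgebraic, and it has codimension at least two. For repeated eigenvalues, this is the theorem of von Neumann and Wigner (1929). In the second case, the matrix is determined by an eigenvalue, a unit eigenvector $v$, and its restriction to $v^\perp$. This amounts to $1+(n-3)+n(n-1)/2=n(n+1)/2-2$ parameters.

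Let $\mathcal U$ be a connected component of $\mathcal O$. Then $\mathcal U\setminus\mathcal B$ is connected and dense in $\mathcal U$. Let $\mathcal G$ consist of its elements whose $k$-th eigenvector has at most $k-1$ sign changes. The conclusion of the claim is preserved under limits. Hence $\mathcal G$ is relatively closed, and the claim follows once $\mathcal G$ is shown to be open and nonempty.

*Step 3: $\mathcal G$ is open.* Let $G\in\mathcal G$ be the Gram matrix of $V_1,\dots,V_n$, with $k$-th eigenpair $(\lambda,v)$. The nonzero entries of $v$ keep their signs under small perturbations. We thus only need to consider a single zero entry $v_u$, and to show that neither choice of a sign for it creates $k$ or more sign changes.

Suppose that the sign $\tau$ does. The indices then split into $m\ge k+1$ consecutive blocks $J_1,\dots,J_m$ of alternating sign. Inserting one sign increases the number of blocks only if it forms a block of its own. The increase is one at an end and two in the interior. Hence $\{u\}$ is a block and $m\le k+2$. If $m=k+2$, then $\{u\}$ is neither the first nor the last block.

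Put $U_j=\tau V_u$ for the block $\{u\}$, and $U_j=\sum_{i\in J_j}v_iV_i$ for the other blocks. Choosing one signed vector $\pm V_i$ from each of $k+1$ consecutive blocks gives a strictly inverse-positive family, since the signs alternate. Applying Lemma A.1 to one block after another shows that any $k+1$ consecutive $U_j$ are strictly inverse-positive. If $m=k+2$, one more application shows that

$$(U_1+U_m,\ U_2,\dots,U_{m-1})$$

is strictly inverse-positive.

In either case, we have $k+1$ linearly independent vectors whose Gram matrix has an entrywise positive inverse. One of them is $\tau V_u$, and the others sum to $F=\sum_iv_iV_i$. Since $\langle F,V_i\rangle=\lambda v_i$, the inner product of $F$ with $\tau V_u$ is zero, and its inner products with the other $k$ vectors are positive. Multiplying by the inverse Gram matrix shows that all $k+1$ coordinates of $F$ in this basis are positive. But the coordinate of $\tau V_u$ is zero, which is a contradiction.

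*Step 4: $\mathcal G$ is nonempty.* Take $G\in\mathcal U$ and $D_\epsilon=\operatorname{diag}(I_{k-1},\epsilon I_{n-k+1})$. The path $G_\epsilon=D_\epsilon GD_\epsilon$, $0<\epsilon\le1$, stays in $\mathcal U$. As $\epsilon\to0$,

$$\epsilon^2G_\epsilon^{-1}\to\operatorname{diag}(0,S^{-1}),$$

where $S$ is the Schur complement of the leading $(k-1)\times(k-1)$ block of $G$. All entries of $S$ are positive by (A.1) and strictness. By Perron's theorem, the $k$-th smallest eigenvalue of the limit is simple, and its eigenvector is positive in the positions $k,\dots,n$. The same holds for the $k$-th eigenvector of $G_\epsilon$ when $\epsilon$ is small, and for all matrices near such a $G_\epsilon$. These eigenvectors have at most $k-1$ sign changes. This proves the claim.

*Step 5: General weightings.* Choose increasing finite sets $M_n\subset M$ with dense union, and weightings $\nu_n\to\nu$ with support $M_n$. Then $\lambda_k(\nu_n)\to\lambda_k>0$. Apply the claim to the matrices $(\sqrt{w_iw_j}\,c(r_i,r_j))$, where $w_i=\nu_n(\{r_i\})$. This gives unit eigenvectors $F_n$ of $T_{\nu_n}$ for $\lambda_k(\nu_n)$ such that $\langle X(\cdot),F_n\rangle$ has at most $k-1$ sign changes on $M_n$.

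Since $T_\nu$ is compact and $T_\nu F_n-\lambda_kF_n\to0$, a subsequence converges to a unit eigenvector $F$ for $\lambda_k$. The function $\langle X(\cdot),F\rangle$ has at most $k-1$ sign changes on each $M_n$. By continuity or linear interpolation, the same holds on $[a,b]$. □

### Proof of Lemma 3

We need a second auxiliary result.

**Lemma A.2.** *Let Condition 1 hold. Let $z\subset(a,b)$ have at most $K-1$ points, and let every cell of $z$ meet $M$. Then $\kappa_z\ge0$, and $\kappa_z(r,s)>0$ whenever $r,s\in M$ lie in the same cell.*

*Proof.* By Lemma 1, Remark 1, and (A.1),

$$\kappa_w\ge0\quad\text{for every independent }w\subset[a,b]\text{ with }|w|\le K-1.\tag{A.3}$$

We first show that $z\cup\{r\}$ is independent for every $r\in M\setminus z$. If $M=[a,b]$, this is Condition 1(b). If $M$ is finite, each closed segment between neighboring points of $M$ contains at most one point of $z$. Round every point of $z\setminus M$ to the neighboring point of $M$ in the direction away from $r$. Together with $r$, this gives $|z|+1$ distinct points of $M$, which are independent.

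Now undo the roundings one at a time. Suppose that $u$ was rounded to $p$, so that $X(u)=tX(p)+(1-t)X(\tilde p)$ with $0<t<1$ and $\tilde p$ a neighbor of $p$. Let $w$ consist of the other points of the current set. No point of $w$ lies strictly between $p$ and $\tilde p$, so $c_w(p,\tilde p)\ge0$ by (A.3). Hence $c_w(p,u)\ge t\,c_w(p,p)>0$, and $w\cup\{u\}$ is independent.

It follows that $\kappa_z\ge0$ and $\kappa_z(r,r)>0$. Now let $r<s$ be points of $M$ in the same cell. We start from $\kappa_\emptyset(r,s)>0$ and add the points of $z$ one at a time. Suppose that $w\subset z$, $\kappa_w(r,s)>0$, and $u\in z\setminus w$. By symmetry, we may assume $u<r$. Applying (A.3) to $w\cup\{r\}$ and using (A.2) gives $\rho_w(u,s)\le\rho_w(u,r)\rho_w(r,s)$. Moreover, $0\le\rho_w(u,r)<1$ by (A.3) and independence. Therefore,

$$\rho_w(r,s)-\rho_w(u,r)\rho_w(u,s)\ \ge\ \rho_w(r,s)\big(1-\rho_w(u,r)^2\big)>0,$$

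and $\kappa_{w\cup\{u\}}(r,s)>0$ by (A.2). □

We turn to Lemma 3. Write $\psi=\langle X(\cdot),F\rangle$ with $T_\nu F=\lambda F$. Since $\psi$ is continuous and has at most $K-1$ sign changes, it has the following property:

(∗) There is a set $w\subset(a,b)$ of at most $K-1$ zeros of $\psi$ such that $\sigma_w\psi\ge0$ $\nu$-a.e. or $\sigma_w\psi\le0$ $\nu$-a.e.

*Step 1: Any eigenfunction with a positive eigenvalue that satisfies (∗) has all its zeros in $w$, and it changes sign at each zero.*

Let $z\subset w$ be a minimal set for which (∗) holds. We may assume $\sigma_z\psi\ge0$ a.e. Every cell $I$ of $z$ satisfies $\int_I|\psi|\,\mathrm d\nu>0$. This is clear for $z=\emptyset$. Otherwise, if the integral were zero, we could delete the one or two points of $z$ that bound $I$. In particular, Lemma A.2 applies to $z$.

Since $\psi$ vanishes on $z$, we have $P_zF=F$, and hence $P_zT_\nu P_zF=\lambda F$. Thus $\psi$ is also an eigenfunction of the kernel $c_z$, and

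$$\lambda\,\sigma_z(r)\psi(r)=\int\kappa_z(r,s)\,|\psi(s)|\,\mathrm d\nu(s).\tag{A.4}$$

By Lemma A.2, $\sigma_z\psi>0$ on $M\setminus z$. If $M$ is finite, this extends to $[a,b]\setminus z$, because $\psi$ is affine on each segment and no segment contains two points of $z$. So $z$ is the zero set of $\psi$.

*Step 2: $\Lambda(z)=\lambda$.* For $g\in L^2(\nu)$, expanding the square and using (A.4) yields the usual ground state identity

$$\lambda\int g^2\,\mathrm d\nu-\iint c_z(r,s)g(r)g(s)\,\mathrm d\nu\,\mathrm d\nu=\frac12\iint\kappa_z(r,s)\,|\psi(r)\psi(s)|\left(\frac{g(r)}{\psi(r)}-\frac{g(s)}{\psi(s)}\right)^2\mathrm d\nu\,\mathrm d\nu,$$

where all integrals extend over $M\setminus z$. The right-hand side is nonnegative, and $c_z$ vanishes if one of its arguments lies in $z$. Hence $\Lambda(z)=\lambda$. Furthermore, by Lemma A.2, every eigenfunction of $c_z$ for $\lambda$ is a.e. a constant multiple of $\psi$ on each cell.

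*Step 3: $\lambda>\lambda_{|z|+2}$.* Suppose not. The eigenvectors of $T_\nu$ with eigenvalues at least $\lambda$ then span a space of dimension at least $|z|+2$. Its subspace $\mathcal E$ of vectors orthogonal to all $X(u)$, $u\in z$, has dimension at least two. For $U\in\mathcal E$, Step 2 gives

$$\lambda\|U\|^2\le\langle T_\nu U,U\rangle=\langle P_zT_\nu P_zU,U\rangle\le\lambda\|U\|^2.$$

Equality in the first inequality forces $T_\nu U=\lambda U$. Hence $g=\langle X(\cdot),U\rangle$ solves the eigenequations of both $c$ and $c_z$. By Step 2, it is a.e. a multiple of $\psi$ on each cell.

Since $\dim\mathcal E\ge2$, we can choose $U\ne0$ such that $g=0$ a.e. on the first cell. The function $g$ vanishes on $z$ and has one weak sign a.e. on each cell, so it satisfies (∗) with a subset of $z$. By Step 1, it has no zero outside $z$. This is a contradiction, because the first cell has positive measure. □

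### Proof of Theorem 2

*Sufficiency.* Let $k\le K$, and let the support of $\nu$ have at least $k$ points. Condition 1(b) gives $\lambda_k>0$. By Lemma 1 and Theorem 1, some eigenfunction for $\lambda_k$ has at most $k-1$ sign changes. By Lemma 3, its zero set $z$ consists of sign changes, so $|z|\le k-1$. Lemma 3 also gives $\lambda_k>\lambda_{|z|+2}$, which requires $|z|+2>k$. Hence $|z|=k-1$ and $\lambda_k>\lambda_{k+1}$.

*Necessity of (a) and (b).* A weighting with $K$ atoms has $\lambda_K>0$ only if these atoms are independent, which gives (b). For the point mass at $s$, the function $\psi_1$ is proportional to $c(\cdot,s)$. It has no zero and $c(s,s)>0$, which gives (a).

*Necessity of (c).* Assume (a) and (b). Let $k\le K$ be the smallest order at which (c) fails. Then there are $r_0<\dots<r_k$ such that $c_z(r_0,r_k)$ has the sign $(-1)^k$, where $z=\{r_1,\dots,r_{k-1}\}$. Let $\nu_\epsilon$ have mass $\epsilon$ at $r_0$ and mass one at each point of $z$.

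Let $G$ be the Gram matrix of $X(r_0),\dots,X(r_{k-1})$. Put $W=\operatorname{diag}(\epsilon,1,\dots,1)$ and $D=\operatorname{diag}(1,-1,1,\dots)$. Lemma 1, applied with order $k-1$, shows that $DG^{-1}D$ is nonnegative. It is irreducible, because $G$ has no zero entry. The values $y=(\psi(r_0),\dots,\psi(r_{k-1}))'$ of an eigenfunction satisfy $GWy=\lambda y$, that is,

$$W^{-1}(DG^{-1}D)\,Dy=\lambda^{-1}Dy.$$

By the Perron-Frobenius theorem, the smallest positive eigenvalue $\lambda_k$ is simple. Its unit eigenvector $F_\epsilon$ can be chosen such that $(-1)^j\psi_k(r_j)>0$ for $j=0,\dots,k-1$.

Let $N=P_zX(r_0)/\|P_zX(r_0)\|$. Both $N$ and $F_\epsilon$ lie in the span of $X(r_0),\dots,X(r_{k-1})$, on which $\lambda_k$ is the smallest eigenvalue of $T_{\nu_\epsilon}$. Hence

$$\sum_{u\in z}\langle X(u),F_\epsilon\rangle^2\le\lambda_k\le\langle T_{\nu_\epsilon}N,N\rangle=\epsilon\,c_z(r_0,r_0).$$

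Every limit point of $F_\epsilon$ as $\epsilon\to0$ is therefore $\pm N$. Since $\psi_k(r_0)>0$, it follows that $F_\epsilon\to N$. Thus $\psi_k(r_k)$ converges to a positive multiple of $c_z(r_0,r_k)$. For small $\epsilon$, the function $\psi_k$ alternates strictly on all $k+1$ points, and the shape property fails.

Fix such an $\epsilon$. Since $\lambda_k$ is simple, both its simplicity and the strict alternation persist for all weightings that are weakly close to $\nu_\epsilon$. These include weightings with full support and, if $M=[a,b]$, weightings with smooth positive densities. □

### Proof of Theorem 3

Let $F_1,\dots,F_k$ be the leading unit eigenvectors of $T_\nu$. Their span contains a unit vector $F$ that is orthogonal to the $k-1$ vectors $X(u)$, $u\in z$. Then

$$\Lambda(z)\ge\langle P_zT_\nu P_zF,F\rangle=\langle T_\nu F,F\rangle\ge\lambda_k.$$

By Theorem 2, $\lambda_1>\dots>\lambda_k$, so equality forces $F=\pm F_k$. In that case $\psi_k$ vanishes on $z$, and it has no further zeros. Conversely, the zero set of $\psi_k$ attains equality by Lemma 3. □

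### Proof of Corollary 1

Condition 1 of order three implies (2). For the converse, let $[r,u,s]$ be the determinant of $X(r),X(u),X(s)$ in the three-dimensional span of the factors. By the Chebyshev property and continuity, we can orient this space such that $[r,u,s]>0$ whenever $r<u<s$. This gives (b).

For $u<v$, the residual $P_{\{u,v\}}X(r)$ equals $[r,u,v]$ times a fixed vector. This coefficient is positive both for $r<u$ and for $r>v$, which gives (c) for $k=3$.

Now fix $u\in(a,b)$, and put $V(r)=\operatorname{sign}(r-u)P_{\{u\}}X(r)$ for $r\ne u$. These vectors lie in a plane. For $r<s$,

$$\det\big(X(u),V(r),V(s)\big)=\operatorname{sign}\big((r-u)(s-u)\big)\,[u,r,s]>0.$$

By Cramer's rule, every $V(r)$ is a nonnegative combination of $V(a)$ and $V(b)$. By (2), $\langle V(a),V(b)\rangle\ge0$. Hence $\langle V(r),V(s)\rangle\ge0$ for all $r,s$, which gives (c) for $k=2$.

By (2), the continuous function $\rho(a,\cdot)$ has no zero, so it is positive. For $a<r<s$, we obtain $0<\rho(a,s)\le\rho(a,r)\rho(r,s)$. This gives (a), and Theorem 2 applies.

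Finally, a linear combination of the Nelson-Siegel loadings with decay parameter $\eta>0$ equals

$$\frac1r\int_0^r\left(\beta_1+\beta_2e^{-\eta u}+\beta_3\eta ue^{-\eta u}\right)\mathrm du.$$

If it has three positive zeros, then by Rolle's theorem the integrand has three zeros and its derivative has two. That derivative is $e^{-\eta u}$ times an affine function, which forces $\beta_1=\beta_2=\beta_3=0$. □

### Proof of Corollary 2

By Theorem 2, the forward rates satisfy Condition 1. Part (a) clearly carries over to the yields.

A nontrivial linear combination of $K$ yields equals $\int_0^bg(u)f(u)\,\mathrm du$, where $g\ne0$ is a step function with at most $K-1$ sign changes. Choose $z\subset(0,b)$ with $|z|\le K-1$ such that $\sigma_zg$ has one weak sign, and define $\kappa_z$ from the forward rates. Projection does not increase the variance, so

$$\operatorname{Var}\left[\int_0^bg(u)f(u)\,\mathrm du\right]\ge\iint\kappa_z(u,v)\,|g(u)g(v)|\,\mathrm du\,\mathrm dv>0$$

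by Lemma A.2. This gives (b).

The Riemann sums for finitely many ordered yields are obtained from forward rates by a matrix with entries $r_i^{-1}\Delta\,1_{\{u_j\le r_i\}}$, where $\Delta$ is the mesh of the grid $(u_j)$. This matrix is totally nonnegative. By Lemmas 1 and 2 and a limit, the yields satisfy $A_1,\dots,A_K$. Then (c) follows from (A.1), and Theorem 2 completes the proof. □
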